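# How much of the attainable gain does linear shrinkage capture in regression discontinuity design with binary outcomes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far any estimator can improve on the Gaussian minimax linear estimator of a Lipschitz regression function at a cutoff when outcomes are binary. Ishihara, Sawada, and Yata (2025) obtain an improvement by linear shrinkage. We consider $n\to\infty$ observations spread regularly over a unit window on one side of the cutoff, with a bounded Lipschitz constant $C$ that may depend on $n$. Of the largest possible reduction in worst-case mean squared error, linear shrinkage asymptotically captures all if $C\ll n^{-3/4}$, exactly half if $n^{-3/4}\ll C\ll n^{-2/3}$, and none if $C\gg n^{-2/3}$. The largest reduction passes through five regimes. We obtain its order in all five and its exact constant in the four with $C\ll n^{-1/2}$. In one regime it is of order $n^{-5/3}$, and its leading term does not depend on $C$. We also give a sharp finite-sample bound on the gain from linear shrinkage that holds for every design.

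## 1. Introduction

Minimax estimators for regression discontinuity (RD) designs are usually derived for outcomes with a known variance (Armstrong and Kolesár, 2018; Imbens and Wager, 2019). With a binary outcome, one can apply them with the largest possible variance, $1/4$. The resulting *Gaussian estimator* ignores the fact that the variance falls as the success probability moves away from $1/2$.

Ishihara, Sawada, and Yata (2025, henceforth ISY) exploit this fact. Under a Lipschitz restriction, they find the minimax estimator among those that shrink a weighted average linearly toward $1/2$. They measure its value by the reduction in worst-case mean squared error (MSE) relative to the Gaussian estimator. Their analysis leaves open how much more an unrestricted estimator could gain.

In this study, we answer this question asymptotically for the problem on which ISY base their comparison: estimating the regression function at the cutoff from one side. We prove a lower bound for all estimators and construct estimators that match it. We assume a regular design on a unit window and a bounded Lipschitz constant $C$, which may vary with the sample size $n$. A small $C$ describes a narrow window, and $C=0$ gives the constant regression function of the local randomization approach (Cattaneo, Frandsen, and Titiunik, 2015).

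Specifically, three nonlinear corrections become useful in turn as $C$ grows. Above $n^{-3/4}$, a quadratic shrinkage term doubles the gain of ISY. Above $n^{-2/3}$, it pays to let the slope of the weights depend on the sample mean. The attainable gain then stays at order $n^{-5/3}$, while the linear gain keeps falling. Above $n^{-7/12}$, a cubic function of the estimated regression slope makes the attainable gain rise again. From $n^{-1/2}$ onward, it is of the same order as the risk itself.

Our results contribute to the literature on minimax estimation. Hodges and Lehmann (1950) solve the case $C=0$. In Gaussian models, Donoho (1994) shows that affine estimators are minimax within a factor of $1.25$. Sacks and Strawderman (1982) show that such estimators can be strictly improved, and our last regime is a binary counterpart of their result. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtain constant-factor results for exponential families. Bounds of this kind cannot determine a gain that is of smaller order than the risk, as it is when $C\ll n^{-1/2}$.

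We instead follow the second-order approach of Levit (1980) and Bickel (1981), which pairs a differential inequality for the estimator with a variational problem for the prior. The closest recent work concerns randomized experiments with bounded outcomes, where nonlinear shrinkage also improves on linear shrinkage (Hull, 2026; Sudijono, Dobriban, and Tchetgen Tchetgen, 2026). The latter paper obtains the exact second-order term. Our problem differs in having a smoothing bias, whose interaction with shrinkage produces the regimes above.

## 2. The attainable gain and the share of linear shrinkage

### 2.1. Setting

We observe independent $Y_i\sim\text{Bernoulli}(p_i)$ at fixed points $R_1,\dots,R_n$ and estimate the success probability $p_0$ at $R_0=0$. As in ISY, the parameter space is
$$\{\boldsymbol p\in[0,1]^{n+1}:|p_i-p_j|\le C\|R_i-R_j\|\text{ for all }i,j\},$$
where $C$ is known. Put $X_i=2Y_i-1$, $\mu_i=2p_i-1$, $r_i=\|R_i\|$, and $d_i=2Cr_i$. This recoding multiplies every MSE by four.

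The Gaussian estimator of $\mu_0$ is $T=\sum_iw_iX_i$, where $\boldsymbol w$ minimizes $(\sum_iw_id_i)^2+\sum_iw_i^2$ over nonnegative weights that sum to one (ISY, Section 3). Define
$$B=\sum_iw_id_i,\qquad v=\sum_iw_i^2,\qquad \rho=B^2+v,\qquad t=\rho/B\in(0,\infty].$$
Thus $B$ is the maximum bias of $T$, and $\rho$ is its maximum MSE in the Gaussian model. The Kuhn–Tucker conditions give
$$w_i=(\rho-Bd_i)_+.\tag{2.1}$$

Let $M_g$ and $M_L$ be the worst-case MSEs, for $p_0$ in the binary model, of the Gaussian estimator and the ISY estimator. The latter is minimax among the estimators $1/2+\sum_ia_i(Y_i-1/2)$ with $a_i\ge0$ and $\sum_ia_i\le1$. Let $M_*$ be the minimax MSE among all estimators. We compare the *linear gain* and the *attainable gain*,
$$\Delta_L=M_g-M_L,\qquad \Delta_*=M_g-M_*.$$

We write $a\ll b$ if $a/b\to0$, $a\sim b$ if $a/b\to1$, and $a\gtrsim b$ if $b=O(a)$. We write $a\asymp b$ if $a\gtrsim b\gtrsim a$. All limits are taken as $n\to\infty$.

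**Assumption 2.1.**

(i) $r_i\in[0,1]$ for all $i$, and $C=C_n$ is bounded.

(ii) There are constants $c_1\ge c_0>0$ and a sequence $\epsilon_n\ll n^{-1/3}$ such that the empirical distribution function $F_n$ of the $r_i$ satisfies $c_0x-\epsilon_n\le F_n(x)\le c_1x+\epsilon_n$ on $[0,1]$.

This slightly strengthens Assumption 3.1 of ISY, in which $\epsilon_n=n^{-1/3}$. It holds for $R_i=i/n$. Let $\bar r$ and $s^2$ be the mean and variance of $F_n$.

### 2.2. The gain from linear shrinkage

We begin with a bound that needs no assumption on the design.

**Theorem 2.1.** *For every $n$, $C$, and design, every affine estimator of $p_0$ has worst-case MSE at least $\rho/\{4(1+\sqrt\rho)^2\}$. Consequently,*
$$\sqrt{M_g/M_L}\le1+\sqrt\rho,$$
*with equality when $C=0$.*

For a given Gaussian risk, linear shrinkage therefore never gains more than it does for a single binomial proportion. In particular, $M_g/M_L\to1$ whenever $\rho\to0$, in any dimension. In this generality, the bound in Remark 3.2 of ISY tends to two.

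**Lemma 2.1.** *Suppose that Assumption 2.1 holds.*

(i) *If $C\ll n^{-3/4}$, then $\Delta_L\sim n^{-3/2}/2$.*

(ii) *If $n^{-3/4}\ll C\ll n^{-1/2}$, then $\Delta_L\sim1/(16n^3C^2\bar r^2)$.*

(iii) *If $C\gtrsim n^{-1/2}$, then $M_g\asymp(C/n)^{2/3}$ and $\Delta_L=O\big((C/n)^{4/3}\big)$.*

### 2.3. The gain from arbitrary estimators

Define the numerical constant
$$J=\inf_p\int_{\mathbb R}\left\{x^2p(x)+\frac{p''(x)^2}{p(x)}\right\}dx,\tag{2.2}$$
where $p$ ranges over positive, twice continuously differentiable probability densities. The second term is a higher-order Fisher information (see Bobkov, 2024). Lemma 3.3 below shows that $0<J<2.39$. The following is our main result.

**Theorem 2.2.** *Under Assumption 2.1, the attainable gain is as follows.*

| | Lipschitz constant | Attainable gain |
|---|---|---|
| (i) | $C\ll n^{-3/4}$ | $\Delta_*\sim\frac12n^{-3/2}$ |
| (ii) | $n^{-3/4}\ll C\ll n^{-2/3}$ | $\Delta_*\sim1/(8n^3C^2\bar r^2)$ |
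| (iii) | $n^{-2/3}\ll C\ll n^{-7/12}$ | $\Delta_*\sim\frac J4(s/\bar r)^{2/3}n^{-5/3}$ |
| (iv) | $n^{-7/12}\ll C\ll n^{-1/2}$ | $\Delta_*\sim\frac{128}3\bar r^2s^6n^3C^8$ |
| (v) | $C\gtrsim n^{-1/2}$ | $\Delta_*\asymp(C/n)^{2/3}$ |

*At the thresholds, $\Delta_*\asymp n^{-3/2}$ if $C\asymp n^{-3/4}$, and $\Delta_*\asymp n^{-5/3}$ if $C\asymp n^{-2/3}$ or $C\asymp n^{-7/12}$.*

**Corollary 2.1.** *Under Assumption 2.1,*
$$\frac{\Delta_L}{\Delta_*}\to\begin{cases}1&\text{if }C\ll n^{-3/4},\\ 1/2&\text{if }n^{-3/4}\ll C\ll n^{-2/3},\\ 0&\text{if }C\gg n^{-2/3}.\end{cases}$$
*Moreover, $\liminf\Delta_L/\Delta_*\ge1/2$ whenever $C\ll n^{-2/3}$.*

Hence, below $n^{-2/3}$, the gain of ISY can asymptotically be at most doubled, and the factor two is sharp. Above $n^{-2/3}$, it can be multiplied by a factor that tends to infinity.

**Remark 2.1.** In regimes (i)–(iv), the risk is asymptotic to $1/(4n)$, so both gains are of smaller order than the risk. The thresholds are also close together. We do not claim that the regimes are well separated at the sample sizes of typical applications.

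**Remark 2.2.** The results also hold for independent outcomes in $[0,1]$. Any estimator for binary data has a multilinear extension to $[0,1]^n$. By Jensen's inequality, the MSE of this extension at given means is largest for binary outcomes. Thus $M_g$, $M_L$, and $M_*$ are unchanged.

## 3. Least favorable priors and nonlinear estimators

Throughout this section, Assumption 2.1 holds and $C\ll n^{-1/2}$. Put
$$\bar d=2C\bar r,\qquad u_i=d_i-\bar d,\qquad S=\sum_iu_i^2=4nC^2s^2.$$
For large $n$, the Gaussian weights are $w_i=1/n-Bu_i$ (Lemma A.1). The quantity $S\to0$ measures the information in the sample about the direction of the slope.

### 3.1. A lower bound for all estimators

The bias of $T$ is largest in absolute value when $\mu_i=m+\sigma u_i$ and $\mu_0=m-\sigma\bar d$, with $\sigma=\pm1$. We place a prior on these parameters. Apart from a truncation, $m/L$ has density $p$ for a chosen scale $L$, and the conditional mean of $\sigma$ is $q/p$.

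**Lemma 3.1.** *Let $n^{-1/2}\le L=O(n^{-1/4})$. Let $p>0$ be a density and let $|q|\le p$, with $p$ and $q$ continuously differentiable. Suppose that $p+(p'^2+q'^2)/p\le Ke^{-|x|/K}$ for a constant $K$ independent of $n$. Then*
$$\rho-4M_*\le(1+o(1))\left[\frac{L^2}n\int x^2p+\int\frac{\big(Bq-\frac{p'}{nL}\big)^2+S\big(\frac{q'}{nL}\big)^2+2B^2S^2q^2}{p}+\frac23B^2S^3\right]+o(n^{-2}).$$

The first term is the variance lost by moving away from $1/2$. The others bound what can be gained by replacing $T$ with the posterior mean. The choice $q=p'/(nBL)$ removes the first square, but it is feasible only if $|p'|\le nBLp$.

In regime (ii), this constraint binds and leads to the Laplace density. In regime (iii), the constraint is slack, and the term in $q'$ leads to (2.2). The last term dominates in regime (iv). Its coefficient agrees with the low-signal expansion for a binary signal in Gaussian noise (Guo, Wu, Shamai, and Verdú, 2011).

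### 3.2. Estimators that attain the bound

Suppose that $C>0$. For $k=0,\dots,3$, let $g_k(x)=\int e^{\mathrm i\omega x}\nu_k(d\omega)$ be real functions. The complex measures $\nu_k$ may depend on $n$, but their supports and total variations must be uniformly bounded. We use the estimator $T+h$, where
$$h=\frac L{\sqrt n}\sum_{k=0}^3\int\left.\frac{\partial^k}{\partial\zeta^k}\prod_{j=1}^n\left\{1+\left(\frac{\mathrm i\omega}{nL}+\frac{\zeta u_j}{\sqrt S}\right)X_j\right\}\right|_{\zeta=0}\nu_k(d\omega).\tag{3.1}$$
This statistic is real and multilinear. To describe its risk, define the level, relative bias, and relative slope of a parameter by
$$x=\frac1{nL}\sum_i\mu_i,\qquad\tau=\frac{\sum_iw_i\mu_i-\mu_0}B\in[-1,1],\qquad\sigma=\frac1S\sum_iu_i\mu_i.$$

**Lemma 3.2.** *Let $L\to0$ and $nL^2\to\infty$, and put $\kappa=\sqrt nL^2$ and $A=\sqrt nB/L$. Uniformly over the parameter space, $|\sigma-\operatorname{sgn}\tau|=O(1-\tau^2)$, where $\operatorname{sgn}0=1$, and*
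$$\begin{aligned}\frac n{L^2}\{\rho-E(T+h-\mu_0)^2\}\ge{}&(1-o(1))x^2+A^2(1-\tau^2)-\sum_{k=0}^3k!\,g_k(x)^2-o(1)\\&-2\sum_{k=0}^3S^{k/2}\left\{\frac{\sigma^kg_k'(x)}\kappa+A(\tau\sigma^k-k\sigma^{k-1})g_k(x)\right\}.\end{aligned}\tag{3.2}$$

Informally, $h$ behaves like $(L/\sqrt n)\sum_kg_k(\bar X/L)\mathrm{He}_k(Z)$, where $Z=\sum_iu_iX_i/\sqrt S$ and the $\mathrm{He}_k$ are Hermite polynomials. Since $T=\bar X-B\sqrt SZ$, the corrections used in our proofs have the following interpretations.

- In regime (ii), we subtract approximately $L^2\bar X+L\bar X|\bar X|/2$ when $\bar X$ is near zero, with $L=1/(nB)$. Linear shrinkage uses only the first term.
- In regime (iii), we add approximately $-L^3\phi'(\bar X/L)+(L/\sqrt n)\phi(\bar X/L)Z$. The second term changes the slope of the weights. At the worst-case parameters, it cancels the interaction between the shrinkage term and the smoothing bias.
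- In regime (iv), we add approximately $BS^{3/2}(Z^3-3Z)/3$.

The next lemma supplies the prior and the function $\phi$ for regime (iii). Let $\mathcal D$ be the set of positive, twice continuously differentiable densities that satisfy $|p'|+|p''|\le Kp$ and $p\le Ke^{-|x|/K}$ for some $K$.

**Lemma 3.3.** *The infimum in (2.2) is unchanged if $p$ is restricted to $\mathcal D$. Moreover,*
$$J=\sup_{\phi\in C_c^\infty(\mathbb R)}\ \inf_x\{x^2+2\phi''(x)-\phi(x)^2\},\qquad0<J\le3\cdot2^{-1/3}.$$

## 4. Conclusion

For regular designs and bounded Lipschitz constants, we have found the order of the largest improvement on the Gaussian estimator at one side of a cutoff. Linear shrinkage asymptotically obtains at least half of it when $C\ll n^{-2/3}$ and a vanishing share when $C\gg n^{-2/3}$. We have not determined the exact constants at the thresholds or in regime (v). The corresponding problem for the treatment effect involves a level and a slope on each side of the cutoff, and we leave it for future research.

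## Appendix A. Proofs

We work with $X_i$ and $\mu_i$, and write $G_L=\rho-4M_L$ and $G_*=\rho-4M_*$. The letter $K$ denotes constants that are independent of $n$ and of the parameter. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

**Lemma A.1.** *Under Assumption 2.1, $\bar r\asymp s\asymp1$, and the following statements hold.*

(a) *If $C\ll n^{-1/2}$, then $w_i=1/n-Bu_i$ and $B=\bar d/(1+S)$ for large $n$. In particular, $w_i\sim1/n$ uniformly in $i$, $v\sim\rho\sim1/n$, and $S\asymp nB^2\to0$.*

(b) *If $C\gtrsim n^{-1/2}$, then $t\asymp B\asymp\sqrt V\asymp(C/n)^{1/3}$, where $V=\sum_iw_i(d_i-B)^2$.*

**Proof.** Put $\theta=c_0/(8c_1)$. If $\epsilon_n\ll H\le1$, each of the intervals $[0,\theta H]$, $(2\theta H,H/2]$, and $[0,H]$ contains $\asymp nH$ of the $r_i$. Taking $H=1$ gives $\bar r\asymp s\asymp1$.

The weights in (a) are positive because $|Bu_i|\le4C^2\ll1/n$. They satisfy $\sum_iw_i=1$ and $\sum_iw_id_i=B$, and $w_i+Bd_i$ is constant in $i$. They are therefore optimal.

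For (b), equation (2.1) gives $\sum_id_i(t-d_i)_+=1$. Put $H=\min\{t/(2C),1\}$. If $H<1$, then $1\le4C^2H^2n(c_1H+\epsilon_n)$, so $H\gtrsim n^{-1/3}$. Thus $\epsilon_n\ll H$ in either case, and the counts above give $nCH^2t\asymp1$.

The weights are at most $\rho$, are at least $\rho/2$ when $r_i\le H/2$, and vanish when $r_i>H$. Each of the first two intervals therefore has total weight bounded away from zero. Hence $B\asymp\sqrt V\asymp CH$.

Finally, $t\asymp CH$. This is immediate if $H<1$, and if $H=1$, then $2C\le t\asymp1/(nC)=O(C)$. Thus $nC^2H^3\asymp1$, which proves (b). ∎

We use three further facts. First, put
$$b=\sum_iw_i\mu_i-\mu_0,\qquad W=\sum_iw_i^2\mu_i^2,\qquad D=\sum_iw_i(1-\mu_i^2)\frac{\partial}{\partial\mu_i}.$$
A multilinear $h$ satisfies $Eh(X)=h(\mu)$ and $E[(X_i-\mu_i)h(X)]=(1-\mu_i^2)\partial_ih(\mu)$. Hence
$$\rho-E(T+h-\mu_0)^2=B^2-b^2+W-2(D+b)h(\mu)-Eh(X)^2.\tag{A.1}$$

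Second, take $h=0$ in (A.1). The right-hand side is always nonnegative. Evaluating it at $\mu_0=0$ and $\mu_i=\min\{d_i,1\}$ gives, when all $r_i\le1$ and $\min\{t,2C\}\le1$,
$$0\le\rho-4M_g\le\rho\min\{t,2C\}^2.\tag{A.2}$$
Thus $G_L-4\Delta_L=G_*-4\Delta_*$ is $o(n^{-2})$ in case (a) of Lemma A.1 and $O(t^4)$ in case (b).

Third, suppose that $B>0$ and that $\lambda_1,\dots,\lambda_n$ satisfy $\sum_i\lambda_i=0$, $\sum_i\lambda_id_i=1$, and $|\lambda_i|\le Kw_i/B$. With $\tau=b/B$, we have
$$\Big|\sum_i\lambda_i\mu_i-\operatorname{sgn}\tau\Big|\le K(1-\tau^2).\tag{A.3}$$
Indeed, by symmetry we may assume that $\tau\ge0$. The numbers $y_i=d_i-\mu_i+\mu_0$ are nonnegative. They satisfy $\sum_iw_iy_i=B(1-\tau)$ and $\sum_i\lambda_iy_i=1-\sum_i\lambda_i\mu_i$, which gives (A.3).

**Proof of Theorem 2.1.** Let $0<z<1$ with $z\le t$. By (2.1), the vector with $\mu_0=z$ and $\mu_i=zw_i/\rho=z(1-d_i/t)_+$ lies in the parameter space, as does its negative. For any coefficients $a_i$, the Cauchy–Schwarz inequality gives
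$$z^2\le\Big\{\Big(\sum_ia_i\mu_i-z\Big)^2+\sum_ia_i^2(1-\mu_i^2)\Big\}\Big\{1+\sum_i\frac{\mu_i^2}{1-\mu_i^2}\Big\}.$$
The first factor is the MSE of $\sum_ia_iX_i$ at both $\mu$ and $-\mu$, and an intercept cannot lower both. Put $Q=v/\rho^2=1/\rho-1/t^2$. Since $0\le\mu_i\le z$, the worst-case MSE $\mathcal M$ of any affine estimator of $\mu_0$ satisfies
$$\frac1{\mathcal M}\le\frac1{z^2}+\frac Q{1-z^2}.\tag{A.4}$$

If $t^2\ge1/(1+\sqrt Q)$, take $z^2=1/(1+\sqrt Q)$, for which the right-hand side is $(1+\sqrt Q)^2$. Otherwise take $z=t$, for which it is $1/\rho+Qt^2/(1-t^2)\le1/\rho+\sqrt Q$. Both values are at most $(1+\rho^{-1/2})^2$. The ratio bound follows because $4M_g\le\rho$.

When $C=0$, we have $4M_g=\rho=1/n$, and the Hodges–Lehmann estimator $\sum_iX_i/(n+\sqrt n)$ has constant MSE $(1+\sqrt n)^{-2}$. This gives equality. ∎

**Proof of Lemma 2.1.** Theorem 2.1 gives $G_L\le2\rho^{3/2}$. If $t<1$, taking $z=t$ in (A.4) gives $G_L\le\rho t^2$. Together with Lemma A.1 and (A.2), these prove (iii) and the upper bounds in (i) and (ii).

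For the lower bounds, consider $(1-\gamma)T$ with $0<\gamma<1$, which belongs to the class of ISY. Put $m=\sum_iw_i\mu_i$, so that $W\ge m^2/n$. The MSE is at most
$$(B+\gamma|m|)^2+(1-\gamma)^2(v-m^2/n).$$
If $\beta=n\gamma^2/(1-\gamma)^2<1$, maximizing over real $m$ yields
$$G_L\ge(2\gamma-\gamma^2)v-\frac{B^2\beta}{1-\beta}.\tag{A.5}$$

In case (i), take $\gamma=a^2/\sqrt n$ and let $a\uparrow1$ after $n\to\infty$. This gives $G_L\sim2n^{-3/2}$. In case (ii), take $\gamma=t^2\sim(nB)^{-2}$. Then $\beta\to0$, and the right-hand side of (A.5) is asymptotic to $t^2/n\sim1/(n^3B^2)$. Both gains are of larger order than $n^{-2}$, so (A.2) completes the proof. ∎

**Proof of Lemma 3.1.** Give $(m,\sigma)\in\mathbb R\times\{-1,1\}$ the prior density
$$\pi_\sigma(m)\propto\chi(m/\sqrt L)^2\{p(m/L)+\sigma q(m/L)\},$$
and set $\mu_i=m+\sigma u_i$ and $\mu_0=m-\sigma\bar d$. On the support of the prior, $b=\sigma B$ and $\max_i|\mu_i|\to0$ uniformly. These parameters are therefore admissible for large $n$. The minimax risk is at least the Bayes risk, so (A.1) gives
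$$G_*\le EW+E\big[E(T-\mu_0\mid X)^2\big],$$
where the expectations now include the prior.

Let $\ell_i=(X_i-\mu_i)/(1-\mu_i^2)$ be the score for $\mu_i$, and put $U=\sigma B+\sum_iw_i\ell_i$. Then $U-(T-\mu_0)=\sum_iw_i\mu_i^2\ell_i$. Its second moment is $E\sum_iw_i^2\mu_i^4/(1-\mu_i^2)=o(EW)$. Also, $EW=(1+o(1))(Em^2/n+S/n^2)$. Therefore,
$$G_*\le(1+o(1))\big\{Em^2/n+E[E(U\mid X)^2]\big\}+o(n^{-2}).\tag{A.6}$$

Next, we expand the likelihood $P_{m,\sigma}(X)$, regarded as a polynomial in $m$ and $\sigma$. With $\xi_i=X_i/(1+mX_i)$,
$$\Lambda_\sigma:=\frac{P_{m,\sigma}}{P_{m,0}}=\prod_i(1+\sigma u_i\xi_i)=\sum_{k=0}^n\sigma^ke_k,$$
where $e_k$ is the $k$th elementary symmetric polynomial in the $u_i\xi_i$. Lemma A.1(a) gives
$$UP_{m,\sigma}=(\sigma B+n^{-1}\partial_m-B\partial_\sigma)P_{m,\sigma}.$$
Put $\Pi_k=\sum_{\sigma=\pm1}\sigma^k\pi_\sigma$, which depends only on the parity of $k$. Integration by parts in $m$ yields
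$$\sum_\sigma\int UP_{m,\sigma}\pi_\sigma\,dm=\int FP_{m,0}\,dm,$$
where
$$F=\sum_kN_ke_k,\qquad N_k=-\Pi_k'/n-(k-1)B\Pi_{k+1}.$$
Note that $F=0$ wherever $\Pi_0=0$. Write $E_m$ for expectation under $P_{m,0}$. The Cauchy–Schwarz inequality in $m$, followed by the convexity of $y\mapsto1/y$, gives
$$E[E(U\mid X)^2]\le\int E_m\frac{F^2}{\sum_\sigma\pi_\sigma\Lambda_\sigma}\,dm\le\int\frac1{\Pi_0}\max_\sigma E_m\frac{F^2}{\Lambda_\sigma}\,dm.\tag{A.7}$$

To bound the last expectation, choose $\eta\to0$ with $S/\eta\to0$. There is a sequence $\vartheta\to1$ such that, uniformly over the support of the prior and real $a$ and $c$,
$$E_m\frac{(a+c\xi_i)^2}{1+\sigma u_i\xi_i}=a^2+\frac{(c-\sigma u_ia)^2}{1-\mu_i^2}\le e^{4u_i^2/\eta}(a^2+\vartheta c^2).$$
The equality follows by writing $a+c\xi_i=a(1+\sigma u_i\xi_i)+(c-\sigma u_ia)\xi_i$ and using $E_m\xi_i=0$. The inequality follows from
$$(y+z)^2\le(1+\eta)y^2+(2/\eta)z^2.\tag{A.8}$$
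On multilinear polynomials in $\xi$, the quadratic form $E_m(F^2/\Lambda_\sigma)$ is the tensor product of these $n$ forms. Tensor products preserve inequalities between positive semidefinite forms. Since $\sum_{|I|=k}\prod_{i\in I}u_i^2\le S^k/k!$, we obtain
$$E_m\frac{F^2}{\Lambda_\sigma}\le e^{4S/\eta}\sum_k\frac{(\vartheta S)^k}{k!}N_k^2.$$

For even $k$, we have $N_k=N_0-kB\Pi_1$. For odd $k$, we have $N_k=N_1-(k-1)B\Pi_0$. Apply (A.8) to each term with $k\ge2$, taking $z=N_0$ or $z=N_1$. Because $S/\eta\to0$, the preceding bound is at most
$$(1+o(1))\Big\{N_0^2+SN_1^2+2B^2S^2\Pi_1^2+\tfrac23B^2S^3\Pi_0^2\Big\}.$$

Insert this in (A.7) and (A.6), and substitute $m=Lx$. Apart from normalization, the truncation affects only the region $|x|\ge L^{-1/2}\gtrsim n^{1/8}$. There, every integrand is bounded by a power of $n$ times $(1+x^2)e^{-|x|/K}$. Removing the truncation and normalization therefore changes the bound by $o(n^{-2})$. ∎

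**Proof of Lemma 3.2.** The coefficients $\lambda_i=u_i/S$ satisfy the conditions of (A.3), because $|u_i|/S=O(1/(nC))$ and $w_i/B\asymp1/(nC)$. This proves the first claim and shows that $\sigma=O(1)$.

Put $a_j=\mathrm i\omega/(nL)+\zeta u_j/\sqrt S$ and $\Psi(y)=\prod_j(1+a_jy_j)$. The following estimates are uniform over bounded $\omega$, complex $|\zeta|\le1$, and the parameter. We have $\max_j|a_j|=O(n^{-1/2})$ and $n^{-1}\sum_j\mu_j^2=(1+o(1))nW=O(1)$. Taking logarithms gives
$$\Psi(\mu)=e^{\mathrm i\omega x+\zeta\sqrt S\sigma}+O(nW).$$
Differentiating the product gives
$$\frac{D\Psi(\mu)}{\Psi(\mu)}=\sum_j\frac{w_j(1-\mu_j^2)a_j}{1+a_j\mu_j}=\frac{\mathrm i\omega}{nL}-B\sqrt S\zeta+O\big(\sqrt nW+\sqrt{W/n}\big).$$
Since $1/(nL)$ and $B$ are $O(n^{-1/2})$, it follows that
$$(D+b)\Psi(\mu)=e^{\mathrm i\omega x+\zeta\sqrt S\sigma}\Big(\frac{\mathrm i\omega}{nL}-B\sqrt S\zeta+B\tau\Big)+O\big(\sqrt nW+\sqrt{W/n}\big).$$
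By Cauchy's formula, the same error bound holds for the first three derivatives at $\zeta=0$. Multiplied by $L/\sqrt n$, this error is $o(W+L^2/n)$. Hence
$$(D+b)h(\mu)=\frac L{\sqrt n}\sum_kS^{k/2}\Big\{\frac{\sigma^kg_k'(x)}{nL}+B(\tau\sigma^k-k\sigma^{k-1})g_k(x)\Big\}+o(W+L^2/n).$$

For the second moment, let $\tilde a_j$ and $\tilde\Psi$ correspond to another pair $(\tilde\omega,\tilde\zeta)$. Since $X_j^2=1$ and $\sum_ja_j\tilde a_j=\zeta\tilde\zeta-\omega\tilde\omega/(nL^2)$,
$$E[\Psi(X)\tilde\Psi(X)]=\prod_j\{1+a_j\tilde a_j+(a_j+\tilde a_j)\mu_j\}=e^{\zeta\tilde\zeta+\mathrm i(\omega+\tilde\omega)x}+o(1)+O(nW).$$
Cauchy's formula in both variables gives
$$Eh(X)^2=\frac{L^2}n\sum_kk!\,g_k(x)^2+o(W+L^2/n).$$
Substituting these estimates in (A.1) and using $W\ge(1-o(1))L^2x^2/n$ proves (3.2). ∎

**Proof of Lemma 3.3.** Put $\Phi_\phi(x)=x^2+2\phi''(x)-\phi(x)^2$ and $J'=\sup_\phi\inf_x\Phi_\phi(x)$. For every admissible $p$,
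$$\int(2\phi''-\phi^2)p=\int(2\phi p''-\phi^2p)\le\int p''^2/p.\tag{A.9}$$
Thus $J'\le J$. The centered normal density with variance $4^{1/3}$ gives $J\le3\cdot2^{-1/3}$. A small positive multiple of any $\phi$ with $\phi''(0)>0$ shows that $J'>0$.

Fix $\eta>0$, and let $\mathcal Q_\phi$ be the set of probability measures $P$ with $\int\Phi_\phi\,dP\le J'+\eta$. Each such set is weakly closed. The set $\mathcal Q_0$ is also tight, and hence compact.

Any finite family of these sets has a common point. Otherwise, the separating hyperplane theorem would give a convex combination with $\sum_j\alpha_j\Phi_{\phi_j}(x)\ge J'+\eta$ for all $x$. By concavity in $\phi$, the function $\sum_j\alpha_j\phi_j$ would then contradict the definition of $J'$. By compactness, some $P$ belongs to every $\mathcal Q_\phi$.

Let $p$ be the convolution of $P$ with the centered logistic density of scale $\eta$. Then $p$ is positive, smooth, and bounded, and $|p'|+|p''|\le Kp$. Also, $\int x^2p=\int x^2dP+O(\eta^2)$. Since $C_c^\infty$ is invariant under translation, every $\phi$ satisfies
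$$\int(2\phi''-\phi^2)p\le J'+\eta-\int x^2dP.$$
Because $C_c^\infty$ is dense in $L^2(p)$, the supremum over $\phi$ in (A.9) equals its right-hand side. Therefore,
$$\int(x^2p+p''^2/p)\le J'+\eta+O(\eta^2).$$
Finally, the density proportional to $p(x)\operatorname{sech}(\varepsilon x)$ belongs to $\mathcal D$. By dominated convergence, its value in (2.2) tends to that of $p$ as $\varepsilon\downarrow0$. Letting $\eta\downarrow0$ shows that the infimum over $\mathcal D$ is at most $J'$. ∎

**Proof of Theorem 2.2.** By Lemma A.1 and (A.2), parts (i)–(iv) amount to showing that $G_*$ is asymptotic to
$$2n^{-3/2},\qquad\frac2{n^3B^2},\qquad\frac Jn\Big(\frac S{n^3B^2}\Big)^{1/3},\qquad\frac23B^2S^3,$$
respectively.

*Step 1: upper bounds on the gain.* For (i), apply Lemma 3.1 with $L=n^{-1/4}$, the standard normal density $p$, and $q=0$.

For the other cases, take $p\in\mathcal D$ with $|p'|\le nBLp$, and take $q=p'/(nBL)$. The bracket in Lemma 3.1 becomes
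$$\frac{L^2}n\int x^2p+\frac S{n^4B^2L^4}\int\frac{p''^2}p+\frac{2S^2}{n^2L^2}\int\frac{p'^2}p+\frac23B^2S^3.\tag{A.10}$$

For (ii), put $L=1/(nB)$. Let $p_\eta$ be the convolution of $e^{-|x|}/2$ with the centered logistic density of scale $\eta$. Then $p_\eta\in\mathcal D$, $|p_\eta'|\le p_\eta$, and $\int x^2p_\eta=2+O(\eta^2)$. For fixed $\eta$, the last three terms of (A.10), divided by $L^2/n$, are of orders $n^4C^6$, $n^5C^8$, and $n^6C^{10}$. All three vanish when $C\ll n^{-2/3}$. Letting $\eta\downarrow0$ gives the required bound. When $C\asymp n^{-2/3}$, the same prior gives $G_*=O(n^{-5/3})$.

For $n^{-2/3}\ll C\ll n^{-1/2}$, put $L^6=S/(n^3B^2)\asymp n^{-2}$. Then $nBL\to\infty$, so every fixed $p\in\mathcal D$ is eventually feasible. Expression (A.10) equals
$$\frac{L^2}n\int\Big(x^2p+\frac{p''^2}p\Big)+O(S^2n^{-4/3})+\frac23B^2S^3.$$
The first term is of order $n^{-5/3}$, and the last is of order $S^4/n$. In (iii), $S\ll n^{-1/6}$, so the first term dominates and Lemma 3.3 gives the bound. In (iv), $S\gg n^{-1/6}$, so the last term dominates. When $C\asymp n^{-7/12}$, all three terms are $O(n^{-5/3})$.

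*Step 2: attaining the bounds.* Part (i) follows from $G_*\ge G_L$ and Lemma 2.1, as does the lower bound at $C\asymp n^{-2/3}$.

For the other cases, we use Lemma 3.2 and set every unspecified $g_k$ to zero. We need two observations. First, convolve a compactly supported function with a real Schwartz approximate identity whose Fourier transform has compact support. The result and its derivatives have the representation required in (3.1), and they approximate the function and its continuous derivatives uniformly. Second, if $f$ is bounded, then $\inf_x\{(1-o(1))x^2+f(x)\}\to\inf_x\{x^2+f(x)\}$.

For (ii), put $L=1/(nB)$, so that $\kappa=1/A\to0$. With $g_0=-\kappa\phi$, the right-hand side of (3.2) is at least
$$(1-o(1))x^2+2\phi'(x)-2|\phi(x)|-o(1).$$
The function $\psi(x)=x+x|x|/2$ satisfies $x^2+2\psi'-2|\psi|=2$. Take $\phi(x)=(1-\eta)\chi(x/M)\psi(x)$. Then $x^2+2\phi'-2|\phi|$ is at least $2(1-\eta)$ for $|x|\le M$, and at least $\eta M^2-O(M)$ for $|x|>M$. Choose $M$ large, approximate $\phi$ as above, and let $\eta\downarrow0$. This gives $G_*\ge(2-o(1))L^2/n$.

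For (iii), put $L^6=S/(n^3B^2)$. Then $\kappa\to0$, $\kappa A=nBL\to\infty$, and $\sqrt S=\kappa^2A$. Take $g_0=-\kappa\phi'$ and $g_1=\phi$. The right-hand side of (3.2) becomes
$$(1-o(1))x^2+2\phi''-\phi^2-o(1)+\big[A^2(1-\tau^2)-2\kappa A(\sigma-\tau)\phi'-2\kappa^2A^2(\tau\sigma-1)\phi\big].$$
Both $\sigma-\tau$ and $\tau\sigma-1$ are $O(1-\tau^2)$. The bracket is therefore nonnegative over the whole parameter space for large $n$. Lemma 3.3 and the two observations give $G_*\ge(J-o(1))L^2/n$.

For (iv), and also for $C\asymp n^{-7/12}$, put $L=\sqrt nBS^{3/2}\asymp S^2$. Then $L\to0$, $nL^2\to\infty$, and $A=S^{-3/2}\to\infty$. Take $g_3\equiv1/3$, so that $\nu_3$ is a point mass at zero. Since $\tau\sigma^3-3\sigma^2=-2+O(1-\tau^2)$, the right-hand side of (3.2) is at least
$$(A^2-K)(1-\tau^2)+\tfrac43-\tfrac23-o(1).$$
Thus $G_*\ge(2/3-o(1))B^2S^3$.

*Step 3: the threshold $C\asymp n^{-3/4}$.* Passing to a subsequence, suppose that $n^{3/4}B\to(1-a^4)/a$ for some $a\in(0,1)$. Apply (A.5) with $\gamma=a^2/\sqrt n$. Apply Lemma 3.1 with $L=an^{-1/4}$, $p=p_\eta$, and $q=p_\eta'$, and then let $\eta\downarrow0$. Since $\int p_\eta'^2/p_\eta\le1$, we obtain
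$$a^2+a^6-o(1)\le n^{3/2}G_L\le n^{3/2}G_*\le2a^2+a^6+o(1).\tag{A.11}$$

*Step 4: regime (v).* Lemma A.1(b) gives $G_*\le\rho\asymp t^2$. For the converse, put $\lambda_i=w_i(d_i-B)/V$ and $\sigma=\sum_i\lambda_i\mu_i$. These coefficients satisfy the conditions of (A.3). By (2.1), they also satisfy
$$\max_i|\lambda_i|=O(t),\qquad\sum_i\lambda_i^2=O(1),\qquad\sum_iw_i\lambda_i=-B.$$

Let $\Psi(y)=\prod_i(1+\zeta\lambda_iy_i)$. The expansions used in Lemma 3.2 now give, uniformly for $|\zeta|\le1$,
$$\Psi(\mu)=e^{\zeta\sigma}+O(W/B^2),\qquad\frac{D\Psi(\mu)}{\Psi(\mu)}=-B\zeta+O(W/B+t^2).$$
Moreover, $E|\Psi(X)|^2\le\exp(\sum_i\lambda_i^2+2|\sigma|)=O(1)$.

Take $h=\eta B\,\partial_\zeta^3\Psi(X)|_{\zeta=0}$ for a constant $\eta>0$. Cauchy's formula gives $Eh^2\le K\eta^2B^2$ and
$$(D+b)h(\mu)=\eta B^2(\tau\sigma^3-3\sigma^2)+\eta\,O(W+tB^2).$$
By (A.1) and (A.3),
$$\rho-E(T+h-\mu_0)^2\ge(1-K\eta)\{B^2(1-\tau^2)+W\}+\eta B^2(4-K\eta-Kt).$$
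For small fixed $\eta$ and large $n$, this is at least $\eta B^2\asymp t^2$. Since $t\to0$, the correction in (A.2) is negligible. This proves (v). ∎

**Proof of Corollary 2.1.** Every subsequence has a further subsequence that lies in one regime of Theorem 2.2 or at one of its thresholds. Along such a subsequence, the three limits follow from Lemma 2.1 and Theorem 2.2. The final claim follows in the same way, using (A.11) when $C\asymp n^{-3/4}$. ∎
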